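\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cell}{\mathcal{C}}
\newcommand{\partition}{\mathfrak{p}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\adrisk}{\mathcal{R}^{\mathrm{ad}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Fitting decision trees to additive models without honesty:\\ sharp generalization exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A regression tree usually predicts by averaging the responses in each leaf. Tan, Agarwal and Yu showed that such a tree has risk $\Omega(n^{-2/(s+2)})$ on an additive model with $s$ nonconstant $C^1$ components, provided it is \emph{honest}, meaning that its partition is independent of the sample being averaged. We remove this assumption. Up to a logarithm, every permissible tree on $d$ features, even one chosen with knowledge of both the sample and the regression function, has risk at least
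\[
\max\bigl\{(n^3d^2)^{-2/(3s+2)},\ n^{-2/s}\bigr\}.
\]
For uniform covariates, Gaussian noise and every $s\ge2$, this bound is attained up to an arbitrarily small power of $n$ once $d$ exceeds a power of $\log n$. For $s\geq 3$ it is attained by an estimator computed from the data. The honest lower bound therefore fails for general adaptive trees, and irrelevant features improve the best possible exponent. The proofs relate the choice of splits to random number partitioning.
\end{abstract}

\section{Introduction}

Decision trees divide the covariate space by axis-aligned splits and report an average on each leaf \citep{breiman}. They are easy to interpret, but each prediction uses the responses in only one leaf. This can be wasteful when the regression function has global structure.

\citet{tay} quantified the waste for additive models. They studied trees with axis-aligned splits and leaf-only averaging, which they called ALA trees. With $s$ nonconstant $C^1$ components, the best honest ALA tree has risk of order $n^{-2/(s+2)}$. Methods designed for additive models achieve order $n^{-2/3}$ for every fixed $s$, apart from the cost of selecting the variables \citep{rwy}.

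Honesty \citep{athey} is central to their argument, since it makes each leaf contribute order $1/n$ to the variance. Most trees used in practice are not honest. Supported by simulations of CART, \citet{tay} suggested that their bounds should extend to non-honest trees. This is plausible, because reusing data ordinarily increases variance. However, a tree that sees the responses can also place its splits so that the noise cancels within each leaf. The limits of leaf-only averaging depend on how much cancellation is possible.

\subsection{Main contributions}

We answer this question in terms of the rate
\begin{equation}\label{eq:rate}
r_{n,d}:=\max\bigl\{(n^3d^2)^{-2/(3s+2)},\ n^{-2/s}\bigr\}.
\end{equation}
First, we prove that with high probability \emph{all} permissible trees simultaneously have risk at least $r_{n,d}$, up to a logarithm (Theorem~\ref{thm:lower}). This holds for every $d$ and every way of choosing splits. The variance term $L/n$ of an honest tree with $L$ leaves is replaced by $L^3/(n^3d^2)$.

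Second, we show that the exponent is sharp for $s\ge2$ once $d$ is at least polylogarithmic in $n$ (Theorem~\ref{thm:upper}). If $d=n^{\kappa+o(1)}$, the best exponent is
\[
\min\Bigl\{\frac{6+4\kappa}{3s+2},\ \frac2s\Bigr\},
\qquad\text{compared with }\frac{2}{s+2}\text{ for honest trees.}
\]
For $s=3$, the honest exponent $2/5$ becomes $6/11$ at $\kappa=0$, and rises to $2/3$ at $\kappa=1/3$. For every $s\ge2$, a tree computed from the training set beats the best honest oracle by a power of $n$.

Third, the original rate $n^{-2/(s+2)}$ does survive without honesty when each node chooses among a bounded number of prespecified splits (Proposition~\ref{prop:list}).

We keep the permissibility condition of \citet{tay}. Unlike them, in the main lower bound we assume exact sparsity and bounded densities for the covariates and the noise, and we consider only partitions obtained by recursive splitting. We do not prove sharpness for fixed $d$.

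\subsection{Other related work}

The lower bounds for non-honest trees that we know of concern particular splitting or stopping rules. \citet{ckt} studied the pointwise error of CART, \citet{tkb} studied greedy trees on Boolean functions with interactions, and \citet{xct} studied the minimum leaf size rule in one dimension. In the other direction, \citet{xgt} proved oracle inequalities for empirical risk minimizing trees, with estimation error of order $L\log(nd)/n$. \citet{mentch} found that adding noise features can improve bagging, which they explained as regularization. The effect here concerns a single tree and changes its rate.

Our bound on the bias is a version of the covering argument of \citet{tay}. Counting the ways a tree can divide a sample through the sizes of its parts appears in \citet{leboeuf}. The use of first and second moments to locate very small subset sums comes from random number partitioning \citep{kklo,bcp}. Moving an imbalance along a flow of small energy is familiar from optimal matching \citep{ast}.

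\section{Preliminaries}

The training set consists of $n$ independent copies $(\bx^{(i)},y^{(i)})$ of
\[
y=f(\bx)+\epsilon,\qquad f(\bx)=\sum_{j=1}^s\phi_j(x_j),
\]
where $\bx\sim\nu$ takes values in $[0,1]^d$ and $\E\{\epsilon\mid\bx\}=0$. The functions $\phi_j\in C^1([0,1])$ are fixed and nonconstant, while $d\ge s$ may depend on $n$. We call the first $s$ coordinates \emph{relevant}. Our estimator will not be told which coordinates these are. Write $\mu$ for the uniform measure. We use two sets of assumptions, the second being a special case of the first.
\begin{itemize}
\item[(A)] The density of $\nu$ lies in $[q_{\min},q_{\max}]\subset(0,\infty)$, and given $\bx$, the noise has a density bounded by $b$.
\item[(B)] $\nu=\mu$, and $\epsilon\sim N(0,\sigma^2)$ is independent of $\bx$, with $\sigma>0$.
\end{itemize}
Constants $c,C>0$ may change from line to line, but never depend on $n$ or $d$.

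A \emph{cell} $\cell$ is a product of intervals. Let $\ell(\cell)$ be the length of its longest relevant side and $N(\cell)$ the number of sample points it contains. A bar denotes a sample average over a cell, as in $\bar y_\cell$. We set it to zero if the cell is \emph{empty}, that is, if $N(\cell)=0$.

A \emph{tree partition} is obtained by repeatedly splitting a cell into $\{x_j\le t\}$ and $\{x_j>t\}$. Following \citet{tay}, a partition is \emph{permissible} if $\nu(\cell)\ge1/n$ for each of its cells. The risk of the ALA tree with partition $\partition$ is
\[
\risk(\partition):=\sum_{\cell\in\partition}\risk(\cell),\qquad
\risk(\cell):=\int_\cell(f-\bar y_\cell)^2\,d\nu .
\]
\citet[Theorem 5.1]{tay} show that $\inf_\partition\E\,\risk(\partition)\ge cn^{-2/(s+2)}$ under (A), the infimum being over permissible partitions. We exchange the infimum and the expectation, and study the \emph{adaptive oracle risk}
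\[
\adrisk(f,\nu,n):=\E\inf_\partition\risk(\partition),
\]
where the infimum is over permissible tree partitions.

\section{A bias-variance trade-off for adaptive ALA trees}

Since the components are nonconstant and $C^1$, we can fix $\bx^0$ and $a,\beta>0$ with the following property. For
\[
K_t:=\prod_{j\le s}[x_j^0-t,\,x_j^0+t]\times[0,1]^{d-s},
\]
we have $K_{3a}\subset[0,1]^d$, and $|f|\ge\beta$ and $|\phi_j'(x_j)|\ge\beta$ on $K_{3a}$ for all $j\le s$. Given a partition, let $L_t$ be the number of its cells that meet $K_t$.

\begin{theorem}[Uniform bias-variance trade-off]\label{thm:tradeoff}
Assume (A), and let $n$ be large. With probability at least $1-2/n$, every permissible tree partition satisfies
\begin{equation}\label{eq:tradeoff}
\risk(\partition)\ge c\Bigl(L_a^{-2/s}+\frac{L_a^3}{n^3d^2\log(nd)}\Bigr).
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. To see where the second term comes from, note that the way a tree divides the sample is determined by its shape, its split coordinates and its leaf counts. With $L$ leaves there are at most $(Cnd/L)^L$ possibilities. For any one of them, the $L$ standardized noise averages are of size $\eta$ with probability at most $(C\eta)^L$. Searching over trees can therefore reduce them to about $\eta=L/(nd)$ and no further. This multiplies the variance $L/n$ by $\eta^2$.

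For upper bounds, the cruder count $(nd)^L$ costs only a logarithm. Here it would change the exponent.

\section{A connection of leaf averaging to number partitioning}

Number partitioning asks for a division of given numbers into groups with nearly equal sums. To attain \eqref{eq:tradeoff}, we need groups of noise values with nearly zero sums, and the groups must be the leaves of a tree with short relevant sides. The next theorem provides them.

\begin{theorem}[Noise-cancelling trees]\label{thm:cancel}
Let $s\ge2$ and $\delta\in(0,1)$. There are $D$ and $n_0$, depending only on $s$ and $\delta$, such that the following holds for $n\ge n_0$ and $d\ge(\log n)^D$. Let $n$ independent uniform points in $[0,1]^d$ carry independent $N(0,1)$ marks $e^{(i)}$, independent of their positions. Let $Q$ be a cell whose relevant sides have equal length, whose other sides are $[0,1]$, and which satisfies $n\mu(Q)\ge\sqrt n$.

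There is a rule, using only the marked points in $Q$, that returns a permissible tree partition $\partition$ of $Q$, with no empty leaf unless $Q$ is empty, such that
\begin{equation}\label{eq:W}
W:=\sum_{A\in\partition}\frac{\mu(A)}{\mu(Q)}\bigl(\ell(A)^2+\bar e_A^{\,2}\bigr)
\qquad\text{satisfies}\qquad
\E W\le n^\delta r_{n,d}+\frac4{n\mu(Q)}.
\end{equation}
\end{theorem}

A search over many irrelevant coordinates readily finds one split with a very small noise sum. Such a split does not reduce the bias, however. Relevant splits do, but there are only $s$ directions to choose from.

We transfer the freedom from the first kind of split to the second. From a given cell we remove $O(\log n)$ thin slabs along irrelevant coordinates, each with a very small sum. Keeping two choices for each slab gives polynomially many versions of the remaining cell. One of these can be cut into many blocks along the relevant coordinates, with all block sums very small. The slabs are thin enough that partitioning them in turn costs little. Appendix~\ref{app:cancel} gives the construction and the proof.

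\section{Results for additive models}

\begin{theorem}[Lower bound without honesty]\label{thm:lower}
Assume (A), and let $n$ be large. For every $d\ge s$, with probability at least $1-2/n$, every permissible tree partition satisfies
\[
\risk(\partition)\ge c\max\Bigl\{\bigl(n^3d^2\log(nd)\bigr)^{-2/(3s+2)},\ n^{-2/s}\Bigr\}.
\]
In particular, $\adrisk(f,\nu,n)\ge c\,r_{n,d}\,(\log n)^{-2/(3s+2)}$.
\end{theorem}

\begin{proof}
The first term of \eqref{eq:tradeoff} gives $L_a\ge c\risk(\partition)^{-s/2}$. Substituting this into the second term gives the first bound. Permissibility gives $L_a\le n$, and hence the second. For the last statement, either $d\le n$, in which case $\log(nd)\le2\log n$, or else $r_{n,d}=n^{-2/s}$.
\end{proof}

\begin{theorem}[Matching upper bound]\label{thm:upper}
Assume (B), and let $s\ge2$ and $\delta\in(0,1)$. There is $D=D(s,\delta)$ such that the following hold for large $n$ and $d\ge(\log n)^D$.
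\begin{enumerate}
\item[(i)] $\adrisk(f,\mu,n)\le n^\delta r_{n,d}$.
\item[(ii)] If also $\log d\le\sqrt n$, a permissible tree partition $\hat\partition$ can be computed from the training set, $\sigma$ and $\delta$ such that
\[
\E\,\risk(\hat\partition)\le n^\delta\max\{r_{n,d},\ n^{-2/3}\}.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:estimator}. Since $r_{n,d}\ge n^{-2/3}$ for $s\ge3$, the two theorems have the following consequence.

\begin{corollary}[Sharp exponent]
Assume (B) and $s\ge2$. If $\log d/\log\log n\to\infty$ and $\log d/\log n\to\kappa\in[0,\infty)$, then
\[
\adrisk(f,\mu,n)=n^{-\gamma+o(1)},\qquad
\gamma=\min\Bigl\{\frac{6+4\kappa}{3s+2},\ \frac2s\Bigr\}>\frac2{s+2}.
\]
For $s\ge3$, every exponent below $\gamma$ is achieved by an ALA tree that does not know $f$.
\end{corollary}

When $s=2$, or when $s=3$ and $d\ge n^{1/3}$, the estimator comes within $n^\delta$ of the additive rate $n^{-2/3}$. For $s\ge4$, Theorem~\ref{thm:lower} rules this out.

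These gains require a wide choice of splits, as our last result shows. It does not need the partitions to be permissible or recursive.

\begin{proposition}[Few candidate splits]\label{prop:list}
Assume (A). Consider a list of partitions into cells, independent of the training set, that contains at most $M^L$ partitions of size $L$ for each $L$, where $M\ge1$. With probability at least $2/3$, every listed partition without empty cells satisfies
\[
\risk(\partition)\ge c\,(nM^2)^{-2/(s+2)}.
\]
\end{proposition}

For example, all trees with midpoint splits form such a list with $M=4d$. In fixed dimension they obey the honest rate, however their splits are selected. The proof is at the end of Appendix~\ref{app:lower}.

\section{Discussion}

The main conclusion of \citet{tay} holds without honesty: leaf-only averaging has a sample complexity that is exponential in $s$. Their exponent, however, is a consequence of honesty as well as of averaging. Our estimator first fits an additive model and then chooses leaves whose averages reproduce that fit, so global information reaches the predictions through the partition. The construction is not practical, because its search is very large and its constants grow rapidly as $\delta$ decreases. In particular, it gives no reason to expect CART to beat the honest rate.

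Two questions remain open. The first is whether the exponent $6/(3s+2)$ is attained for fixed $d$ and $s\ge2$, where our construction runs out of unused coordinates. The second is whether the factor $n^\delta$ can be reduced to a power of $\log n$.

\appendix

\section{Proofs for counting argument}\label{app:lower}

We use the following fact \citep[Theorem 1.2]{rv}. If independent random variables $Z_i$ have densities bounded by $b$, and $\sum a_i^2=1$, then $\sum a_iZ_i$ has a density bounded by $\sqrt2\,b$.

\begin{lemma}[Risk of a cell]\label{lem:cell}
If a cell $\cell$ meets $K_{2a}$, then $\risk(\cell)\ge c\,\nu(\cell)\bigl(\ell(\cell)^2+\bar\epsilon_\cell^{\,2}\bigr)$. Moreover, every partition into cells satisfies $\risk(\partition)\ge cL_a^{-2/s}$.
\end{lemma}

\begin{proof}
Let the longest relevant side be in coordinate $j$, with length $\ell$. It contains an interval of length at least $\min\{\ell,a\}\ge a\ell$ on which $|\phi_j'|\ge\beta$. The variance of $\phi_j$ under the uniform measure on this side is therefore at least $a\cdot\beta^2(a\ell)^2/12$. The components are independent under the uniform measure on $\cell$, so
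\[
\risk(\cell)\ge q_{\min}\,\mu(\cell)\,\beta^2a^3\ell^2/12\ge c\,\nu(\cell)\ell^2.
\]
For every $\bx\in\cell$ we also have $|\bar\epsilon_\cell|\le|\bar y_\cell-f(\bx)|+C\ell$. Squaring and integrating proves the first statement.

Since $\mu(\cell)\le\ell^s$, each cell meeting $K_a$ has risk at least $c\mu(\cell)^{1+2/s}$. These $L_a$ cells have total volume at least $(2a)^s$, so the second statement follows from Jensen's inequality.
\end{proof}

Given a tree and $t\in[a,2a]$, delete all nodes that do not meet $K_t$ and contract the nodes left with one child. This \emph{restricted tree} has $L_t$ leaves, and divides $K_t$ in the same way as the original tree. Call a leaf of the original tree \emph{inner} if it is contained in $K_t$ and is not empty.

\begin{lemma}[Limits of cancellation]\label{lem:count}
With probability at least $1-1/n$, the following holds for all permissible tree partitions and all $t\in[a,2a]$. Put $L=L_t$ and $\eta=L/(nd)$. If $L\ge\log n$ and at least $(1-\eta/2)L$ leaves are inner, then
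\[
\sum_{\cell\text{ inner}}\sqrt{N(\cell)}\,|\bar\epsilon_\cell|\ge c\eta L.
\]
\end{lemma}

\begin{proof}
Condition on the covariates. Encode the restricted tree by its shape, its split coordinates, the counts $N(\cell\cap K_t)$, and flags marking the inner leaves.

This code determines which sample points lie in each inner leaf. Indeed, the sets $K_t$ are nested, so the sum of the counts determines the points in $K_t$. At each node, the left child then receives a known number of points, namely those with the smallest values of the split coordinate. Since $L\le n$, the number of codes is at most
\[
4^Ld^L\binom{n+L}{L}2^L\le(16e/\eta)^L.
\]

Fix a code with $G\ge(1-\eta/2)L\ge L/2$ inner leaves. The $G$ variables $\sqrt{N(\cell)}\,\bar\epsilon_\cell$ are independent, with densities bounded by $\sqrt2\,b$. An $\ell_1$ ball of radius $u$ in $\R^G$ has volume $(2u)^G/G!$. Put $\theta=4\sqrt2\,ebc$, and take $c$ small enough that $\theta\le1$. The stated inequality fails with probability at most
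\[
\frac{(2\sqrt2\,bc\eta L)^G}{G!}\le(\theta\eta)^G
\le\theta^{L/2}\eta^L\eta^{-\eta L/2}\le(2\sqrt\theta\,\eta)^L.
\]
The union bound over codes gives $(32e\sqrt\theta)^L$, which is at most $e^{-2L}$ for small $c$. Now sum over $L\ge\log n$.
\end{proof}

\begin{lemma}[Counts and probabilities]\label{lem:crowd}
With probability at least $1-1/n$, all permissible tree partitions and all $t\in[a,2a]$ satisfy
\[
\sum_{\cell\text{ inner}}\frac{N(\cell)}{n\nu(\cell)}\le CL_t\log(nd).
\]
\end{lemma}

\begin{proof}
Put $L=L_t$, and let $U$ be any union of inner leaves. It is described by $t$, the restricted tree with its thresholds, and a set of flags. Enlarge each of its leaves by rounding $t$ up, and the thresholds outward, to multiples of $1/n$. The resulting set $U^+\supset U$ satisfies $\nu(U^+)\le\nu(U)+CL/n$, and belongs to a fixed family of at most $e^{CL\log(nd)}$ sets.

For a fixed set, $\E e^{N(U^+)}\le e^{2n\nu(U^+)}$. By Markov's inequality and a union bound, with probability at least $1-1/n$, all $L$ and $U$ satisfy
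\[
N(U)\le2n\nu(U)+CL\log(nd).
\]
Let $U$ consist of the inner leaves with $N(\cell)>4n\nu(\cell)$. Then $N(U)\le2CL\log(nd)$. By permissibility, these leaves contribute at most $N(U)$ to the sum. The others contribute at most $4L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}]
Work on the events of Lemmas~\ref{lem:count} and~\ref{lem:crowd}, and write $R=\risk(\partition)$. Lemma~\ref{lem:cell} supplies the first term of \eqref{eq:tradeoff}, and this dominates the second when $L_a<\log n$. We may therefore assume $L_a\ge\log n$. We may also assume
\begin{equation}\label{eq:smallR}
nR/L_a\le c_1\bigl(L_a/(nd)\bigr)^2
\end{equation}
for a small constant $c_1$, since otherwise there is nothing left to prove.

We first choose $t$. Say that a leaf \emph{straddles} $K_t$ if it meets $K_t$ without being contained in it. A leaf $\cell$ does so for a set of $t$ of length at most $\ell(\cell)$. Order the leaves meeting $K_{2a}$ as $\cell_1,\cell_2,\ldots$ so that, for each $t\le2a$, those meeting $K_t$ come first. Lemma~\ref{lem:cell} and permissibility give $\sum_i\ell(\cell_i)^2\le CnR$. By Cauchy--Schwarz,
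\[
\int_a^{2a}\frac{\#\{\text{leaves straddling }K_t\}}{L_t}\,dt
\le\sum_i\frac{\ell(\cell_i)}{\max\{i,L_a\}}
\le C\sqrt{nR/L_a}.
\]
By \eqref{eq:smallR}, there is $t\in[a,2a]$ with at most $\eta L/4$ straddling leaves, where $L=L_t\ge L_a$ and $\eta=L/(nd)$.

An empty leaf contained in $K_t$ has risk at least $\beta^2/n$, so there are at most $nR/\beta^2\le\eta L/4$ such leaves. Thus Lemma~\ref{lem:count} applies. Together with Cauchy--Schwarz and Lemmas~\ref{lem:cell} and~\ref{lem:crowd}, it gives
\[
(c\eta L)^2
\le\Bigl(\sum_{\cell\text{ inner}}n\nu(\cell)\bar\epsilon_\cell^{\,2}\Bigr)
\Bigl(\sum_{\cell\text{ inner}}\frac{N(\cell)}{n\nu(\cell)}\Bigr)
\le CnR\cdot L\log(nd).
\]
Rearranging and using $L\ge L_a$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:list}]
Fix a listed partition of size $L$. We may assume that its cells have positive measure, since null cells are almost surely empty. Put
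\[
V=\sum_\cell\nu(\cell)\bigl(\bar y_\cell-\E\{f(\bx)\mid\bx\in\cell\}\bigr)^2\le\risk(\partition).
\]
Given the covariates, and if no cell is empty, the variables $\sqrt{N(\cell)}\,\bar y_\cell$ are independent with densities at most $\sqrt2\,b$. Hence, for $\tau>0$,
\[
\E\bigl\{e^{-\tau nV}\one\{\text{no cell is empty}\}\bigr\}
\le\E\prod_\cell\Bigl(\frac{2\pi b^2N(\cell)}{\tau n\nu(\cell)}\Bigr)^{1/2}
\le\Bigl(\frac{2\pi b^2}\tau\Bigr)^{L/2}.
\]
The last step uses Jensen's inequality and the multinomial bound $\E\prod N(\cell)\le\prod n\nu(\cell)$.

Take $\tau=2\pi b^2(4eM)^2$. The probability that no cell is empty and $V\le L/(\tau n)$ is then at most $(4M)^{-L}$. Summing over the list gives at most $1/3$. Outside this event, Lemma~\ref{lem:cell} yields $\risk(\partition)\ge c\max\{L^{-2/s},L/(nM^2)\}$. Minimizing over $L$ proves the claim.
\end{proof}

\section{Proofs for number partitioning argument}\label{app:cancel}

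This appendix proves Theorem~\ref{thm:cancel}. Constants depend only on $s$ and $\delta$, and $n$ is large.

\subsection{Parameters and subset sums}

If $d>n^{1/s}$, ignore irrelevant coordinates until $\lfloor n^{1/s}\rfloor$ coordinates remain. This changes $r=r_{n,d}$ by a bounded factor, so we assume $d\le n^{1/s}$. Define
\[
\lambda=\log n,\qquad k=nr^{s/2},\qquad w=k\sqrt r .
\]
Roughly, $k$ is the target leaf size and $w$ is the tolerance for a leaf sum. From \eqref{eq:rate},
\[
1\le k\le n^{1/4},\qquad r=\frac1{k^3d^2},\qquad w=\frac1{d\sqrt k}\in[n^{-1/2},1].
\]

Put $\Gamma=1000\,s4^s$. Choose, in this order, a number $\alpha\in(0,2/s)$, an even integer $m\ge4$, and a number $z_0\ge4$ such that, with $P=m^s$,
\begin{equation}\label{eq:constants}
2/s-\alpha\le\delta/4,\qquad (m/2)^{s\delta/4}\ge4\Gamma,\qquad (3/4)^{1-\alpha}(1+4P/z_0)^2\le1.
\end{equation}
The last choice is possible because $\alpha<1$. Finally, set
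\[
J=\lceil P\log_2n\rceil,\qquad \rho=\lambda^{-3/(1-\alpha)},\qquad v_0=k\lambda^{11}/\rho,\qquad D=5+\frac{3P}{2(1-\alpha)}.
\]
Then $J\sqrt\rho\to0$, $J\rho^{1-\alpha}\to0$ and $d\rho^{P/2}\ge\lambda^5$.

Centre the marks by setting $\xi_i=e^{(i)}-\bar e_Q$. For a cell $A\subset Q$, write $v(A)=n\mu(A)$ and $\xi(A)=\sum_{i\in A}\xi_i$, where $i\in A$ means $\bx^{(i)}\in A$. Call $A$ \emph{regular} if
\begin{equation}\label{eq:regular}
\max_{i\in A}|\xi_i|\le\lambda,\qquad
\sum_{i\in A}\xi_i^2\le16v(A),\qquad
\sum_{i\in A}(1-\cos u\xi_i)\ge c_0v(A)(u^2\wedge1)\quad\text{for }|u|\le n,
\end{equation}
where $c_0$ is a small absolute constant. Taking $u=1$ and $u\to0$ shows that a regular cell has $N(A)\ge c_0v(A)/2$ and $\sum_{i\in A}\xi_i^2\ge2c_0v(A)$.

\begin{lemma}[Regularity]\label{lem:regular}
With probability at least $1-e^{-c\lambda^2}$, every cell $A\subset Q$ that restricts at most $\lambda^3$ coordinates and has $v(A)\ge\lambda^9$ is regular.
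\end{lemma}

\begin{proof}
Outside an event of probability $e^{-c\lambda^2}$, we have $\max_i|e^{(i)}|\le\lambda/2$ and $|\bar e_Q|\le1$. This gives the first condition.

Rounding endpoints to multiples of $1/n$ places $A$ between two cells whose values of $v$ differ by at most $2\lambda^3$. There are $e^{O(\lambda^4)}$ rounded cells $A'$. Over the points of each, sum the following functions of the mark $x$:
\[
(x^2+1)\wedge\lambda^2,\qquad \one\{2\le x\le3\},\qquad 1-\cos(u(x-\theta)).
\]
Here $(u,\theta)$ ranges over an $n^{-2}$-net of $\{1/4\le|u|\le n,\ |\theta|\le1\}$. Each sum has $n$ independent terms in $[0,\lambda^2]$, and its mean lies in $[cv(A'),2v(A')]$. For the third function, this is because its Gaussian expectation is at least $1-e^{-u^2/2}$. By Chernoff's bound and a union bound, all the sums are within a factor $2$ of their means, except with probability $e^{-c\lambda^7}$.

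The first function gives the second condition, since $\xi_i^2\le2((e^{(i)})^2+1)$. It also gives $N(A)\le8v(A)$. The second function gives the cosine condition for $|u|\le1/4$, because the points it counts have $1\le\xi_i\le4$ and hence $1-\cos u\xi_i\ge u^2/3$. The third gives it for larger $|u|$, because passing to the net changes each term by at most $2/n$.
\end{proof}

\begin{lemma}[Small subset sums]\label{lem:sums}
Fix the marks in a regular cell $A$, and put $v=v(A)$. Let $T(t)=\sum_{i\in A}\xi_i\one\{U_i\le t\}$, where the $U_i$ are independent and uniform on $[0,1]$. For $\lambda^3/v\le t\le1/2$:
\begin{enumerate}
\item[(a)] $\P\{|T(t)-x|\le w\}\le Cw/\sqrt{tv}$ for all $x$.
\item[(b)] For each fixed $H$, $\P\{|T(t)-x|\le w\}\ge c_Hw/\sqrt{tv}$ whenever $|x-t\xi(A)|\le H\sqrt{tv}$.
\item[(c)] For $t<t'\le1/2$,
\[
\P\{|T(t)|\le w,\ |T(t')|\le w\}\le\frac{Cw}{\sqrt{tv}}\Bigl(\frac w{\sqrt{(t'-t)v}}+e^{-c(t'-t)v}\Bigr).
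\]
\end{enumerate}
\end{lemma}

\begin{proof}
If $(p_0,p_1,p_2)$ is a probability vector with $p_0\ge1/2$, expanding the square gives
\[
|p_0+p_1e^{\mathrm ix}+p_2e^{\mathrm ix'}|^2\le1-p_1(1-\cos x)-p_2(1-\cos x').
\]
By \eqref{eq:regular}, for $t\le t'\le1/2$ and $|u|,|u'|\le n$,
\begin{equation}\label{eq:cf}
\bigl|\E e^{\mathrm iuT(t)+\mathrm iu'(T(t')-T(t))}\bigr|
\le\exp\bigl(-ctv(u^2\wedge1)-c(t'-t)v(u'^2\wedge1)\bigr).
\end{equation}
We use Esseen's inequality \citep[Lemma 7.17]{tv}. For a random vector $Z\in\R^j$, $j\le2$, with characteristic function $\varphi$, it gives
\[
\sup_x\P\{\|Z-x\|_\infty\le2w\}\le Cw^j\int_{[-1/w,1/w]^j}|\varphi|.
\]
For any $M>0$, we have $w\int_{-1/w}^{1/w}e^{-cM(u^2\wedge1)}du\le C(w/\sqrt M+e^{-cM})$. When $M=tv\in[\lambda^3,n]$, the first term dominates. This proves (a) and (c).

For (b), let $\chi(x)=(1-x^2)(\sin x/x)^4$. This function is integrable, is at most $\one_{[-1,1]}$, and has integral $2\pi/3-\pi/2=\pi/6$. Its Fourier transform $\hat\chi$ is continuous and vanishes outside $[-4,4]$. The variance $\varsigma^2$ of $T(t)$ lies in $[c_0tv,16tv]$. Writing $x'=(x-t\xi(A))/\varsigma$, Fourier inversion gives
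\[
\frac\varsigma w\,\E\chi\Bigl(\frac{T(t)-x}w\Bigr)
=\frac1{2\pi}\int\hat\chi(wy/\varsigma)\,e^{-\mathrm iyx'}\,\E e^{\mathrm iy(T(t)-t\xi(A))/\varsigma}\,dy.
\]
Since $\max|\xi_i|/\varsigma\le C\lambda^{-1/2}$, the central limit theorem shows that the last factor tends to $e^{-y^2/2}$, uniformly over the permitted cells, the permitted $t$, and bounded $y$. By \eqref{eq:cf}, its modulus is at most $e^{-cy^2}$ for $|y|\le\varsigma$. The range $\varsigma<|y|\le4\varsigma/w$ contributes at most $C(\varsigma/w)e^{-c\lambda^3}=o(1)$. The display therefore equals $(\pi/6)(2\pi)^{-1/2}e^{-x'^2/2}+o(1)$ uniformly. As $x'$ is bounded, (b) follows.
\end{proof}

\subsection{Neutral splits and interlaced grids}

Divide each relevant side of a cell $A$ into $m$ equal intervals. This gives $P$ \emph{subcells} $A_p$, indexed by $p\in\{1,\ldots,m\}^s$. With $\|\cdot\|$ denoting the Euclidean norm, put
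\[
\bV(A)=(\xi(A_p))_p,\qquad z(A)=\|\bV(A)\|/\sqrt{v(A)}.
\]
Let $j$ be an irrelevant coordinate that $A$ does not restrict. We call it \emph{fresh} if, given the information revealed so far, its values at the points of $A$ are independent and uniform. The split with lower part $A^-=A\cap\{x_j\le t\}$ is \emph{$\tau$-neutral} if
\begin{equation}\label{eq:neutral}
t\in[\tau,2\tau],\qquad|\xi(A^-)|\le w,\qquad\|\bV(A^-)-t\bV(A)\|\le2P\sqrt{\tau v(A)}.
\end{equation}

\begin{lemma}[Finding a neutral split]\label{lem:neutral}
Condition on the marks and on which points lie in each subcell of $A$. Suppose that the subcells are regular, $v(A)\ge v_0/2$, and $|\xi(A)|\le\lambda^3$. For $\tau\in\{\rho,1/4\}$, a fresh coordinate admits a $\tau$-neutral split with probability at least $c\lambda^5/d$.
\end{lemma}

\begin{proof}
Put $v=v(A)$ and $M=\tau v\ge k\lambda^{10}$. Fix $t\in[\tau,2\tau]$ and let $T_p=\xi(A_p^-)$. These variables are independent. Single out one index $p_0$.

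Summing Lemma~\ref{lem:sums}(b) over disjoint windows shows that, with probability at least $c$, we have $|T_p-t\xi(A_p)|\le\sqrt M$ for all $p\ne p_0$. On this event, $-\sum_{p\ne p_0}T_p$ is within $P\sqrt M$ of $t\xi(A_{p_0})$. Another application of (b) gives $|\sum_pT_p|\le w$ with conditional probability at least $cw/\sqrt M$. When both events occur, $\sum_p|T_p-t\xi(A_p)|\le2P\sqrt M$, so \eqref{eq:neutral} holds.

Let $Z$ be the Lebesgue measure of the set of neutral thresholds. We have shown that $\E Z\ge c\tau w/\sqrt M$. The cell $A$ is itself regular, and integrating Lemma~\ref{lem:sums}(c) gives
\[
\E Z^2\le C\,\frac{\tau w}{\sqrt M}\cdot\frac{w\sqrt M+1}v.
\]
Hence $\P\{Z>0\}\ge(\E Z)^2/\E Z^2\ge c\min\{1,w\sqrt M\}\ge c\lambda^5/d$.
\end{proof}

Group the indices $1,\ldots,m$ in two ways:
\[
\{1,2\},\{3,4\},\ldots,\{m-1,m\}\qquad\text{and}\qquad\{1\},\{2,3\},\ldots,\{m-2,m-1\},\{m\}.
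\]
Their $s$-fold products are the \emph{first} and \emph{second grids}. Each block of either grid contains at most $2^s$ indices.

\begin{lemma}[Two grids]\label{lem:grids}
For each $\bV\in\R^P$ there is $\bF=\bF(\bV)\in\R^P$, with $\|\bF\|\le\sqrt s\,m\|\bV\|$, that has the following properties. It sums to zero on each block of the first grid, and the sum of $\bV-\bF$ on each block of the second grid is at most $|\sum_pV_p|$ in absolute value.
\end{lemma}

\begin{proof}
Let $\bV^0$ be $\bV$ with its mean subtracted. Consider the nearest-neighbour graph on $\{1,\ldots,m\}^s$. The least nonzero eigenvalue of its Laplacian is $4\sin^2(\pi/(2m))\ge4/m^2$. We can therefore write
\[
\bV^0=\sum_{\text{edges }(p,p')}a_{pp'}(\one_p-\one_{p'}),\qquad\sum a_{pp'}^2\le m^2\|\bV\|^2/4.
\]
Every edge lies within a block of one of the two grids. Let $\bF$ collect the terms lying within blocks of the first. Then $\bF$ has zero block sums on the first grid, and $\bV^0-\bF$ has zero block sums on the second. Each vertex belongs to $s$ edges of the first kind, so $\|\bF\|^2\le2s\sum a_{pp'}^2$.
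\end{proof}

\subsection{The construction}

Starting from $Q$, we apply a \emph{move} to each current cell $A$ with $v(A)\ge v_0$. Cells with $v(A)<v_0$ become leaves. Reserve $\lceil4\lambda\rceil$ disjoint groups of irrelevant coordinates, each consisting of $2J+1$ \emph{batches} of size $\lfloor d/\lambda^3\rfloor$. This uses $O(d/\lambda)$ coordinates. The $i$th move along any path from the root uses the $i$th group. All choices are made by a fixed measurable rule.

\medskip\noindent\textbf{Dilution.} If $z(A)>z_0$, find a $\frac14$-neutral split in the first batch and output its two parts.

\medskip\noindent\textbf{Refinement.} If $z(A)\le z_0$, carry out three steps.
\begin{enumerate}
\item Form candidates $A^\pi$ indexed by binary strings, beginning with $A^\varnothing=A$. Each stage $i=1,\ldots,J$ has two batches of its own, labelled $0$ and $1$. For each $\pi$ of length $i-1$ and each $\iota\in\{0,1\}$, find a $\rho$-neutral split of $A^\pi$ in batch $\iota$. Its upper part is $A^{\pi\iota}$, and its lower part is called a \emph{slab}.
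\item Find $\pi\in\{0,1\}^J$ and a coordinate $j$ in the last batch such that $A^-=A^\pi\cap\{x_j\le1/2\}$ satisfies
\begin{equation}\label{eq:hit}
\|\bV(A^-)-\bF(\bV(A^\pi))\|_\infty\le w.
\end{equation}
\item Cut $A^-$ along the first grid, and $A^+=A^\pi\setminus A^-$ along the second. Output the resulting \emph{blocks} and the $J$ slabs along $\pi$. Discard the other candidates.
\end{enumerate}
Both moves produce tree partitions of $A$.

We record some deterministic properties. In a refinement with $v=v(A)$, \eqref{eq:neutral} implies that every candidate satisfies
\begin{equation}\label{eq:candidates}
v(A^\pi)\ge(1-2\rho)^Jv\ge v/2,\qquad
\|\bV(A^\pi)\|\le(z_0+2PJ\sqrt\rho)\sqrt v\le2z_0\sqrt v.
\end{equation}
There are at most $2P$ blocks, and each has volume between $\mu(A)/(4P)$ and $2^s\mu(A)/P$. Every output of either move has between $\rho/2$ and $3/4$ of the volume of $A$. Thus a path contains at most $4\lambda$ moves, and every leaf has $v\ge k\lambda^{10}$. By Lemma~\ref{lem:grids}, each output $A'$ satisfies $|\xi(A')|\le|\xi(A)|+(J+2^s)w$. Since $\xi(Q)=0$, all current cells and candidates $A'$ satisfy
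\begin{equation}\label{eq:tolerance}
|\xi(A')|\le\lambda^3w.
\end{equation}

Information is revealed in the following order. We first reveal which points lie in $Q$, together with their marks, and then which subcell of $Q$ contains each point. During a move, we reveal its batches one at a time for the points of $A$. After a refinement, we reveal the subcell of each point within its new block. Slabs and outputs of dilution have the same relevant sides as $A$, so their subcells need no further information.

Every decision depends only on revealed information. Hence unrevealed batches are independent and fresh, and the relevant coordinates of the points are independent and uniform on their most recently revealed subcells.

As they arise, we check regularity of $Q$, of each current cell and candidate and their subcells, and of the cells $A_p^\pi\cap\{x_{j'}\le\rho\}$ used in the next proof. Each check depends only on revealed information. If a check or a search fails, we \emph{abort} and return the single leaf $Q$.

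\begin{lemma}[Success of the construction]\label{lem:success}
The probability of aborting is at most $e^{-c\lambda^2}$.
\end{lemma}

\begin{proof}
Every checked cell restricts $O(\lambda^2)$ coordinates and has $v\ge\lambda^9$, so Lemma~\ref{lem:regular} covers all the checks. By \eqref{eq:tolerance} and Lemma~\ref{lem:neutral}, a search for a neutral split fails with conditional probability at most
\[
(1-c\lambda^5/d)^{\lfloor d/\lambda^3\rfloor}\le e^{-c\lambda^2}.
\]

For step 2, condition on everything revealed before the last batch, fix one coordinate $j$ in it, and put $v=v(A)$. Let $E_\pi$ be the event \eqref{eq:hit}. By \eqref{eq:candidates} and Lemma~\ref{lem:grids}, each of its $P$ targets is within $C\sqrt v$ of the corresponding mean. Lemma~\ref{lem:sums}(b) and independence across subcells give
\[
\P(E_\pi)\ge c(w/\sqrt v)^P.
\]

Suppose $\pi\ne\pi'$, and let $j'$ be the coordinate used by $\pi'$ at the first stage where the strings differ. The candidate $A^\pi$ does not restrict $j'$. The $P$ cells $A_p^\pi\cap\{x_{j'}\le\rho\}$ are therefore disjoint from $A^{\pi'}$, and each has volume at least $\rho\mu(A)/(2P)$. Condition on coordinate $j$ at all points outside these cells, which determines $E_{\pi'}$. Applying Lemma~\ref{lem:sums}(a) in each of the cells gives
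\[
\P(E_\pi\cap E_{\pi'})\le C\rho^{-P/2}(w/\sqrt v)^P\,\P(E_{\pi'}).
\]
Since $w/\sqrt v\ge1/n$, the number $X=2^J(w/\sqrt v)^P$ is at least $1$. The second moment inequality for $\sum_\pi\one_{E_\pi}$ now yields
\[
\P\Bigl(\bigcup_\pi E_\pi\Bigr)\ge\frac{cX}{1+C\rho^{-P/2}X}\ge c\rho^{P/2}\ge\frac{c\lambda^5}d.
\]
Thus this search also fails with probability at most $e^{-c\lambda^2}$. There are at most $n$ moves, with at most $2^{J+1}=n^{O(1)}$ searches in each. A union bound completes the proof.
\end{proof}

\subsection{The size of the leaves}

Let $g(A)$ count how many times the path from $Q$ to $A$ passes to a block. If $h$ is the relevant side length of $Q$, then $\ell(A)\le h(2/m)^{g(A)}$. Define
\[
\psi(A)=\max\Bigl\{1,\frac{4z(A)^2}{z_0^2}\Bigr\},\qquad
\Phi(A)=\Bigl(\frac{\mu(A)}{\mu(Q)}\Bigr)^{1-\alpha}(\Gamma P^\alpha)^{-g(A)}\,\psi(A).
\]

\begin{lemma}[Potential]\label{lem:potential}
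We have $\E\bigl\{\one\{\text{no abort}\}\sum_{A\in\partition}\Phi(A)\bigr\}\le5$.
\end{lemma}

\begin{proof}
Consider the sum of $\Phi$ over the current cells, set to zero upon aborting. If $Q$ is regular, revealing its subcells gives $\E\|\bV(Q)\|^2\le\sum\xi_i^2\le16v(Q)$, because $\xi(Q)=0$. The initial expectation is thus at most $1+64/z_0^2\le5$. It suffices to show that no move increases the sum in conditional expectation.

In a dilution, let $A'$ be a part with relative volume $\theta\in[1/4,3/4]$. By \eqref{eq:neutral} and $z(A)>z_0$,
\[
z(A')\le\sqrt\theta\,z(A)+P/\sqrt\theta\le\sqrt\theta\,z(A)(1+4P/z_0).
\]
Since $\theta\psi(A)\ge1$, it follows that $\psi(A')\le\theta(1+4P/z_0)^2\psi(A)$. The two values of $\theta^{2-\alpha}$ sum to at most $(3/4)^{1-\alpha}$. By \eqref{eq:constants}, the potential does not increase.

In a refinement, \eqref{eq:neutral} and \eqref{eq:candidates} give $z\le C$ for every slab. The slabs therefore contribute at most $CJ\rho^{1-\alpha}\Phi(A)\le\Phi(A)/2$.

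For the blocks, condition on everything revealed up to the end of step 2. A block $B$ is a union of subcells $B'$ of $A^-$ or $A^+$. As $m$ is even, each $B'$ is a union of at least $(m/2)^s$ subcells of $B$, among which its points fall independently and uniformly. Separating the mean and the variance gives
\[
\E\|\bV(B)\|^2\le(2/m)^s\sum_{B'\subset B}\xi(B')^2+\sum_{i\in B}\xi_i^2.
\]
Write $v=v(A)$. By \eqref{eq:hit}, \eqref{eq:candidates} and Lemma~\ref{lem:grids}, we have $\|\bV(A^\pm)\|\le3\sqrt s\,mz_0\sqrt v$. Consequently,
\[
\sum_B\E\|\bV(B)\|^2\le\bigl(18s2^sm^{2-s}z_0^2+16\bigr)v\le19s2^sz_0^2v,
\]
where we used $s\ge2$. There are at most $2P$ blocks, each with $v(B)\ge v/(4P)$, so $\sum_B\E\psi(B)\le306s2^sP$. Finally,
\[
\sum_B\E\Phi(B)\le\frac{(2^s/P)^{1-\alpha}}{\Gamma P^\alpha}\cdot306s2^sP\cdot\Phi(A)
\le\frac{306s4^s}\Gamma\,\Phi(A)\le\frac{\Phi(A)}2.\qedhere
\]
\end{proof}

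\begin{proof}[Proof of Theorem~\ref{thm:cancel}]
Suppose the construction does not abort, and let $A$ be a leaf with $g=g(A)$. It is regular and has $v(A)\ge k\lambda^{10}$, so the partition is permissible and has no empty leaf.

Since $1/n\le\mu(A)\le(2/m)^{sg}$, \eqref{eq:constants} gives $(4\Gamma)^g\le n^{\delta/4}$. As $s\alpha<2$ and $\ell(A)\le1$, we also have $\ell(A)^2\le\ell(A)^{s\alpha}\le\mu(Q)^\alpha4^gP^{-\alpha g}$. Using $\mu(A)<v_0/n$ and $(k/n)^\alpha\le rn^{\delta/4}$, we obtain
\[
\frac{\mu(A)}{\mu(Q)}\,\ell(A)^2\le\mu(A)^\alpha(4\Gamma)^g\,\Phi(A)\le\frac{\lambda^{11}}\rho\,n^{\delta/2}r\,\Phi(A).
\]
Next, \eqref{eq:tolerance} gives
\[
|\bar e_A-\bar e_Q|=\frac{|\xi(A)|}{N(A)}\le\frac{2\lambda^3w}{c_0k\lambda^{10}}\le\sqrt r,
\]
so $\bar e_A^{\,2}\le2r+2\bar e_Q^{\,2}$. If the construction aborts, then $W\le1+\bar e_Q^{\,2}$. Moreover, $\E\bar e_Q^{\,2}\le2\E\{1/(N(Q)+1)\}\le2/v(Q)$. Lemmas~\ref{lem:success} and~\ref{lem:potential} now give
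\[
\E W\le5\lambda^{11}\rho^{-1}n^{\delta/2}r+2r+e^{-c\lambda^2}+4/v(Q),
\]
which implies \eqref{eq:W} for large $n$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:estimator}

Rescale so that $\sigma=1$. Put $\lambda=\log n$ and $\delta'=\delta/4$, and use Theorem~\ref{thm:cancel} with $\delta'$ in place of $\delta$. If the marks are $e^{(i)}=y^{(i)}-\tilde f(\bx^{(i)})$ for some function $\tilde f$, then every nonempty leaf $A\subset Q$ and every $\bx\in A$ satisfy
\begin{equation}\label{eq:transfer}
|\bar y_A-f(\bx)|\le|\bar e_A|+\sup_Q|\tilde f-f|+C\ell(A).
\end{equation}
Taking $Q=[0,1]^d$ and $\tilde f=f$ gives $\risk(\partition)\le CW$, which proves (i).

For (ii), note that the squared error of any ALA tree is everywhere at most $C(1+\max_i|\epsilon^{(i)}|^2)$. By Cauchy--Schwarz, an event of probability at most $n^{-4}$ contributes $O(\lambda n^{-2})$ to the expected error, and may be ignored.

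\medskip\noindent\textbf{Selecting the coordinates.} Divide $[0,1]$ into $\lceil n^{1/3}\rceil$ equal bins. Select a coordinate if the averages of $y$ over two of its bins differ by more than $1/\lambda$. By binomial and sub-Gaussian concentration, all these averages are within $1/(2\lambda)$ of their population values, except with probability $dn\exp(-cn^{2/3}/\lambda^2)\le n^{-4}$. On this event, for large $n$, exactly the relevant coordinates are selected. It therefore suffices to analyse the procedure that is given them. If a wrong selection leaves the procedure undefined, or its output impermissible, we return the one-leaf tree.

\medskip\noindent\textbf{A pilot fit for each starting cell.} Cut each relevant coordinate into the same even number of equal intervals, chosen so that the resulting cells $Q$ have $n\mu(Q)\asymp n^{2/3}/\lambda$. This is a tree partition.

Fix $Q$. Let $O$ be the cell whose $j$th side, for each $j\le s$, is the half of $[0,1]$ disjoint from the $j$th side of $Q$, and whose other sides are $[0,1]$. Let $O(j,\bx)$ be $O$ with its $j$th side replaced by the bin containing $x_j$. Define
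\[
\tilde f_Q(\bx)=\sum_{j=1}^s\bar y_{O(j,\bx)}-(s-1)\bar y_O.
\]
Since $s\ge2$, all these cells are disjoint from $Q$. By additivity, replacing the averages by their population values gives $f(\bx)+O(n^{-1/3})$. Each cell has expected count at least $cn^{2/3}$. The same concentration bounds show that, for a large constant $C$, the event
\[
E_Q=\Bigl\{\sup_Q|\tilde f_Q-f|^2\le C\lambda n^{-2/3},\quad1\le N(Q)\le2n\mu(Q)\Bigr\}
\]
has probability at least $1-n^{-4}$. We obtain $\hat\partition$ by applying the rule of Theorem~\ref{thm:cancel} in each $Q$, with marks $e^{(i)}=y^{(i)}-\tilde f_Q(\bx^{(i)})$.

\medskip\noindent\textbf{Changing the measure.} The covariates and the responses outside $Q$ determine both $\tilde f_Q$ and $E_Q$. Given them, the marks in $Q$ are independent $N(\theta_i,1)$ variables, and $\sum_i\theta_i^2\le C$ on $E_Q$.

Let $\E_0$ denote expectation when these means are replaced by zero, and let $Z$ be the likelihood ratio of the true law to this one. For each fixed $p\ge1$, the conditional $p$th moment of $Z$ is $\exp(p(p-1)\sum_i\theta_i^2/2)$, so $\E_0\{Z^p\one_{E_Q}\}\le C_p$. Also $W\le1+\max_i|e^{(i)}|^2$, so $\E_0W^2\le C\lambda^2$. H\"older's inequality followed by Cauchy--Schwarz gives
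\[
\E\{W\one_{E_Q}\}\le(\E_0W)^{1-\delta'}\bigl(\E_0\{Z^{1/\delta'}W\one_{E_Q}\}\bigr)^{\delta'}\le C\lambda\,(\E_0W)^{1-\delta'}.
\]
Put $\bar r=\max\{r_{n,d},n^{-2/3}\}$. Theorem~\ref{thm:cancel} applies under $\E_0$ and gives $\E_0W\le2n^{\delta'}\bar r$. Since $\bar r\ge1/n$, the last display is at most $C\lambda n^{2\delta'}\bar r$.

By \eqref{eq:transfer}, the expected risk contributed by $Q$ is at most $C\mu(Q)\lambda n^{2\delta'}\bar r$. Summing over $Q$ proves (ii). \qed

\end{document}
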